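# On the convergence of the quartic approach to complementarity problems without bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander, and Santos reformulated the generalized nonlinear complementarity problem on a polyhedral cone as the minimization of a smooth function with simple bounds. They asked whether the iterates of a minimization algorithm have limit points. We answer this question for algorithms that satisfy two sufficient decrease conditions, as gradient projection with the Armijo rule does. For affine data, the whole sequence has finite length and converges to a stationary point, with no assumption on the matrices, on feasibility, or on the level sets. The same holds for two classes of polynomial problems, defined by monotonicity or P-matrix conditions. For a row-sufficient affine problem, the limit is a solution or certifies infeasibility. Whenever the limit solves an affine problem with merit value zero, the merit function is $O(k^{-2})$ at iteration $k$. For solvable sufficient linear complementarity problems, a perturbed version of the method has an iteration bound that is polynomial in the handicap and the inverse accuracy and, for normalized data, independent of the dimension. Examples show that the convergence theorem fails for general strictly monotone data and for the Fischer–Burmeister merit function.

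**Key words.** box-constrained optimization, complementarity, Łojasiewicz inequality, unbounded level sets

**AMS subject classifications.** 90C33, 90C30, 65K05, 14P10

## 1. Introduction

Given $F,G:\mathbb R^m\to\mathbb R^n$, the generalized nonlinear complementarity problem (GNCP) asks for $x$ such that
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad \langle F(x),G(x)\rangle=0.\tag{1}$$
We deal with polyhedral cones
$$\mathcal K=\{v\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^\circ=\{A^T\lambda+B^T\mu\mid\lambda\ge0\},$$
where $A\in\mathbb R^{q\times n}$ and $B\in\mathbb R^{s\times n}$. The problem is *feasible* if some $x$ satisfies the two inclusions in (1).

In [2], Andreani, Friedlander, and Santos associate with (1) a merit function that is to be minimized subject to simple bounds. For affine data it is a polynomial of degree four, and they call the strategy the *quartic approach*. It needs neither projections onto $\mathcal K$ nor matrix factorizations. They give conditions under which stationary points are solutions, and they end by asking whether the minimization algorithm produces limit points at all. Without limit points, results on stationary points say nothing about the outcome of the computation.

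The usual remedy is to prove that the level sets are bounded; see, for example, [6, 14]. This requires regularity or strict feasibility, and it is impossible when the solution set is unbounded. The convergence theory based on the Łojasiewicz inequality [1, 3, 16] starts from a bounded sequence or a limit point. Gradients of semialgebraic functions at infinity are studied in [8], and the consequences of bounded gradient trajectories in [13].

Luo and Tseng [17] proved convergence without bounded level sets for quadratic objectives and for certain structured convex ones. Their theory applies to the quadratic program associated with a row-sufficient linear complementarity problem (LCP) in [7], but the resulting method projects onto the feasible polyhedron. The method of [20] needs no boundedness assumption, but relies on monotonicity. Interior-point methods for sufficient LCPs [9, 15, 18] solve linear systems at every iteration. None of these results covers the quartic merit function, which is nonconvex and can violate the Palais–Smale condition even for a monotone LCP in one variable.

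We consider the following classes of problems, writing $H(x)=G'(x)F'(x)^{-1}$ when the inverse exists.

- **(I)** $F$ and $G$ are affine. Nothing else is assumed.
- **(II)** $m=n$, $F$ is affine and invertible, $G$ is polynomial, and $G\circ F^{-1}$ is monotone on $\mathbb R^n$.
- **(III)** $m=n$, $F$ and $G$ are polynomial, $F$ is injective, and $F'(x)$ is nonsingular for all $x$. Moreover, either $H(x)$ is positive definite on the null space of $B$ for all $x$, or $\mathcal K=\mathbb R^n_+$ and $H(x)$ is a P-matrix for all $x$.

Our main result, Theorem 6, says that in these classes every sequence satisfying the two decrease conditions of Definition 1 converges to a stationary point. In particular, gradient projection solves every feasible affine problem covered by [2, Theorems 3 and 5], from any starting point, using only matrix-vector products and truncation of negative components.

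The proof rests on a Łojasiewicz inequality that holds uniformly on unbounded sets, but only on one side of each value of the merit function. On the other side it can fail. The side on which it holds is the one from which a descent method arrives.

Section 2 establishes this inequality, and section 3 derives the convergence results. Rates for affine problems are obtained in section 4. Section 5 gives an iteration bound for sufficient LCPs, based on the perturbations of [2]. Counterexamples appear in section 6 and conclusions in section 7.

**Notation.** Norms are Euclidean, and $P_W$ is the orthogonal projection onto a subspace $W$. The statement $\mathcal K=\mathbb R^n_+$ means that $A=I$ and $B$ is absent. A P-matrix is a matrix whose principal minors are all positive.

## 2. Gradient inequalities

Let $\xi=(x,z,\lambda,\mu)$ and $\Omega=\mathbb R^m\times\mathbb R^q_+\times\mathbb R^q_+\times\mathbb R^s$. For any fixed $\rho>0$, the reformulation of [2] is
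$$\min\ f(\xi)=\|r(\xi)\|^2+\rho\,\theta(\xi)^2\quad\text{subject to}\quad\xi\in\Omega,\tag{2}$$
where
$$r(\xi)=\bigl(AF(x)-z,\ BF(x),\ G(x)-A^T\lambda-B^T\mu\bigr),\qquad\theta(\xi)=\langle z,\lambda\rangle .$$
A point $x$ solves (1) if and only if it extends to a zero of $f$ in $\Omega$ [2, Theorem 1]. By a level set we mean a set $\{\xi\in\Omega\mid f(\xi)\le t\}$.

Let $N_\Omega(\xi)$ be the normal cone. We use two measures of stationarity:
$$S(\xi)=\operatorname{dist}\bigl(0,\nabla f(\xi)+N_\Omega(\xi)\bigr),\qquad
\pi(\xi)^2=\max_{\xi+d\in\Omega}\bigl\{-2\langle\nabla f(\xi),d\rangle-\|d\|^2\bigr\}.$$
Both vanish exactly at the stationary points, $\pi$ is continuous, and $0\le\pi\le S$.

The first theorem does not depend on the particular form of (2). Following a curve of nearly minimal slope is an idea of Kurdyka [16]. Here the curve may be unbounded, and the point is that its unbounded part contributes with a favorable sign.

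**THEOREM 1.** *Let $\Omega=\{\xi\in\mathbb R^N\mid\xi_i\ge0,\ i\in J\}$, and let $f$ be any $C^1$ semialgebraic function on $\mathbb R^N$. Suppose that there is a matrix $E$ such that*

(a) *$E\xi$ is bounded on each level set;*

(b) *$\langle\nabla f(\xi),d\rangle\ge0$ for all $\xi\in\Omega$ and $d\in\Omega\cap\ker E$.*

*Then for every $c\in\mathbb R$ there exist $\kappa>0$, $\eta\in(0,1]$, and $\alpha\in[1/2,1)$ such that*
$$S(\xi)\ge\kappa\,(f(\xi)-c)^\alpha\quad\text{for all }\xi\in\Omega\text{ with }c<f(\xi)<c+\eta.\tag{3}$$

*Proof.* The set $f(\Omega)$ is an interval. We may assume that it contains $c+t$ for all small $t>0$, since otherwise (3) is vacuous for small $\eta$. The function
$$\psi(t)=\inf\{S(\xi)\mid\xi\in\Omega,\ f(\xi)=c+t\}$$
is semialgebraic. By semialgebraic choice, there is a semialgebraic curve $\gamma$ in $\Omega$ with
$$f(\gamma(t))=c+t,\qquad S(\gamma(t))\le\psi(t)+t.\tag{4}$$
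For small $t>0$ it has a convergent Puiseux expansion $\gamma(t)=\sum_{j\ge j_0}a_jt^{j/\ell}$, where we may take $\ell\ge2$. See [5] for these standard facts. Write $\gamma=p+b$, where $p$ collects the terms with $j<0$. Then $b$ is bounded, and
$$\|b'(t)\|\le c_1t^{1/\ell-1}$$
for some $c_1>0$.

By (a), $Ep(t)$ is bounded as $t\downarrow0$. It contains only negative powers, so $Ep\equiv0$. If $i\in J$ and $p_i\not\equiv0$, the leading coefficient of $p_i$ is positive because $\gamma_i\ge0$. Thus $p_i'(t)<0$ for small $t$. Consequently $-p'(t)\in\Omega\cap\ker E$. Differentiating the equality in (4) and using (b), we obtain
$$1=\langle\nabla f(\gamma(t)),p'(t)+b'(t)\rangle\le\langle\nabla f(\gamma(t)),b'(t)\rangle.\tag{5}$$

For small $t$, each coordinate of $\gamma$ is either identically zero or never zero. In the first case the same coordinate of $b$ is identically zero. Hence $b'(t)$ is orthogonal to $N_\Omega(\gamma(t))$, and (5) gives $1\le S(\gamma(t))\|b'(t)\|$. By (4),
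$$\psi(t)\ge\frac{t^{1-1/\ell}}{c_1}-t\ge\frac{t^{1-1/\ell}}{2c_1}$$
for small $t$. This is (3). ∎

To apply Theorem 1 to class (II), we need a property of monotone polynomial maps.

**LEMMA 2.** *Let $T:\mathbb R^n\to\mathbb R^n$ be polynomial and monotone. If $t\mapsto\langle T(y_0+td),d\rangle$ is bounded above on $\mathbb R$, there is a vector $e$ such that, for all $y$ and $t$,*
$$T(y+td)=T(y)+te,\qquad\langle T(y),d\rangle=\langle T(y_0),d\rangle-\langle e,y-y_0\rangle.\tag{6}$$

*Proof.* A nondecreasing polynomial that is bounded above is constant. Therefore monotonicity at the points $y_0+td$ and $y$ reads
$$\langle T(y_0+td)-T(y),y_0-y\rangle+t\langle T(y_0)-T(y),d\rangle\ge0.\tag{7}$$
If $T(y_0+td)$ had degree at least two in $t$, with leading coefficient $a$, then $y=y_0+a$ would violate (7) as $t\to+\infty$. So $T(y_0+td)=T(y_0)+te$, with $\langle e,d\rangle=0$.

The coefficient of $t$ in (7) must vanish, which gives the second identity in (6). In particular, $\langle T,d\rangle$ is constant on every line parallel to $d$. The argument can thus be repeated with any point in place of $y_0$. It yields the same $e$, because $-e$ is the gradient of $\langle T,d\rangle$. ∎

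The next theorem shows that, in our three classes, $x$ can become unbounded on a level set only along directions in which the data are affine.

**THEOREM 3.** *For a problem in class* (I), (II), *or* (III), *there are an orthogonal projection $P$, a polynomial map $r_0$, and a matrix $C$ such that*
$$r(\xi)=r_0(Px)+C\xi\tag{8}$$
*and $Px$ is bounded on each level set. Consequently, the merit function* (2) *satisfies the hypotheses of Theorem* 1.

*Proof.* Assume the first assertion and put $E\xi=(Px,C\xi)$. Since $r$ is bounded on level sets, (a) holds. If $d=(d_x,d_z,d_\lambda,d_\mu)\in\Omega\cap\ker E$, then $r'(\xi)d=0$, and
$$\langle\nabla f(\xi),d\rangle=2\rho\,\theta(\xi)\bigl(\langle z,d_\lambda\rangle+\langle\lambda,d_z\rangle\bigr)\ge0.$$
This is (b).

In class (I), the first assertion holds with $P=0$. For the other classes, consider a sequence $\{\xi_k\}$ in a level set. After passing to a subsequence, the components of $\lambda_k$ in some index set $\mathcal I$ tend to infinity and the others are bounded. Since $\theta(\xi_k)$ is bounded, $(z_k)_i\to0$ for $i\in\mathcal I$. Let $W=\{v\mid A_{\mathcal I}v=0,\ Bv=0\}$. The boundedness of $r(\xi_k)$ implies that
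$$P_{W^\perp}F(x_k)\quad\text{and}\quad P_WG(x_k)\quad\text{are bounded.}\tag{9}$$
It suffices to choose $P$ so that (8) holds and (9) excludes $\|Px_k\|\to\infty$.

*Class* (II). After an affine change of variables, $F(x)=x$ and $G$ is monotone. Let $V$ be the subspace of vectors $d$ for which $G'(x)d$ does not depend on $x$. Then (8) holds with $P=P_{V^\perp}$. Define $Y=\{d\in V\cap W\mid G'(0)d\perp W\}$ and write
$$x_k=y_k+w_k+p_k,\qquad y_k\in Y,\quad w_k\in W\cap Y^\perp,\quad p_k\in W^\perp.$$
By (9), both $p_k$ and $P_WG(w_k+p_k)=P_WG(x_k)$ are bounded. We may assume that they converge to $p$ and $u$.

If $\|Px_k\|\to\infty$, then $\|w_k\|\to\infty$, and we may assume that $w_k/\|w_k\|\to d\in W\cap Y^\perp$. For every $w\in W$,
$$\langle G(w_k+p_k)-G(w+p_k),w_k-w\rangle\ge0.$$
Dividing by $\|w_k\|$ and taking limits, we get $\langle G(w+p),d\rangle\le\langle u,d\rangle$. So Lemma 2 applies with $y_0=p$, and $G'(x)d=e$ for all $x$. The affine function in (6) is bounded above on $p+W$, which forces $e\perp W$. Hence $d\in Y$, contradicting $d\perp Y$ and $\|d\|=1$.

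*Class* (III). Take $P=I$. An injective polynomial map of $\mathbb R^n$ into itself is surjective [4], and hence a homeomorphism by invariance of domain. Thus $F$ is a diffeomorphism, and $T=G\circ F^{-1}$ is defined on $\mathbb R^n$, with $T'(F(x))=H(x)$.

The map $P_WT$ is injective on each translate of $W$. In the positive definite case this follows from strict monotonicity, since $W\subseteq\ker B$. In the other case $W$ is a coordinate subspace, and we use the theorem that a map with P-matrix Jacobians on a whole Euclidean space is injective [11]. Therefore the polynomial map $P_{W^\perp}F+P_WG$ is injective, and so it is a homeomorphism of $\mathbb R^n$. By (9), $\{x_k\}$ is bounded. ∎

The gradient of $f$ need not be Lipschitz continuous on a level set. The following estimates replace that property.

**LEMMA 4.** *For a problem in class* (I), (II), *or* (III) *and any $t\ge0$, there is $\Lambda\ge\max\{2,t\}$ such that, if $\xi\in\Omega$, $f(\xi)\le t$, and $\|d\|\le1$, then $\|\nabla f(\xi)\|\le\Lambda(1+\|\xi\|)$ and*
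$$-\frac\Lambda2\|d\|^2\le f(\xi+d)-f(\xi)-\langle\nabla f(\xi),d\rangle\le\frac\Lambda2(1+\|\xi\|)^2\|d\|^2.\tag{10}$$
*For any such $\Lambda$ and $\xi$, there is $\zeta\in\Omega$ with*
$$0\le f(\xi)-f(\zeta)\le2\pi(\xi)^2,\qquad\|\zeta-\xi\|\le\pi(\xi),\qquad S(\zeta)\le\sqrt{8\Lambda}\,\pi(\xi).\tag{11}$$

*Proof.* By Theorem 3, $r$, $r'$, and $r''$ are bounded within distance one of the level set. This takes care of the term $\|r\|^2$. For the other term, $\|\nabla\theta(\xi)\|\le\|\xi\|$, the Hessian of $\theta^2$ at $\xi$ has norm at most $3\|\xi\|^2$, and
$$\theta(\xi+d)^2-\theta(\xi)^2\ge2\theta(\xi)\bigl(\theta(\xi+d)-\theta(\xi)\bigr)\ge2\theta(\xi)\langle\nabla\theta(\xi),d\rangle-\theta(\xi)\|d\|^2.$$
Since $\theta$ is bounded on the level set, the first assertion follows.

Let $\zeta$ minimize $f+\Lambda\|\cdot-\xi\|^2$ on $\Omega$, and put $d=\zeta-\xi$ and $\Delta=f(\xi)-f(\zeta)$. Then $\Lambda\|d\|^2\le\Delta\le\Lambda$, so (10) applies and gives $\Delta\le-\langle\nabla f(\xi),d\rangle+\Delta/2$. Hence
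$$\Delta\le-2\langle\nabla f(\xi),d\rangle\le\pi(\xi)^2+\|d\|^2\le\pi(\xi)^2+\Delta/2.$$
This proves the first two inequalities in (11). The third follows from the optimality condition $S(\zeta)\le2\Lambda\|d\|$. ∎

## 3. Convergence results

We now specify the algorithms to which our results apply.

**DEFINITION 1.** *A sequence $\{\xi_k\}\subset\Omega$ is* admissible *if there is $\sigma>0$ such that, for all $k$,*
$$f(\xi_k)-f(\xi_{k+1})\ge\sigma\|\xi_{k+1}-\xi_k\|^2,\tag{12}$$
$$f(\xi_k)-f(\xi_{k+1})\ge\sigma\,\frac{\pi(\xi_k)^2}{(1+\|\xi_k\|)^2}.\tag{13}$$

By *gradient projection* we mean the following method. Fix $\beta\in(0,1)$ and $0<t_{\min}\le t_{\max}$. Let $\xi_k+d(t)$ be the projection of $\xi_k-t\nabla f(\xi_k)$ onto $\Omega$. Starting from any $t\in[t_{\min},t_{\max}]$, halve $t$ until
$$f(\xi_k)-f(\xi_k+d(t))\ge-\beta\langle\nabla f(\xi_k),d(t)\rangle,$$
and set $\xi_{k+1}=\xi_k+d(t)$.

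**LEMMA 5.** *For a problem in class* (I), (II), *or* (III), *gradient projection generates an admissible sequence from every $\xi_0\in\Omega$. In* (13) *one may take $\sigma=\sigma_0/\Lambda$, where $\Lambda$ corresponds to the level $f(\xi_0)$ in Lemma* 4 *and $\sigma_0>0$ depends only on $\beta$ and $t_{\min}$.*

*Proof.* Put $a(t)=-\langle\nabla f(\xi_k),d(t)\rangle$. The projection inequality gives $a(t)\ge\|d(t)\|^2/t$, and (12) follows.

The vector $d(t)$ maximizes $-2\langle\nabla f(\xi_k),d\rangle-\|d\|^2/t$ subject to $\xi_k+d\in\Omega$. Comparing it with $\min\{t,1\}\,d(1)$, we obtain
$$2a(t)\ge\min\{t,1\}\,\pi(\xi_k)^2.$$
If $t\le\bar t:=(1-\beta)/(\Lambda(1+\|\xi_k\|)^2)$, then $\|d(t)\|\le1$, and (10) shows that $t$ is accepted. So the accepted value is at least $\min\{t_{\min},\bar t/2\}$, which proves (13). ∎

*Remark.* Newton, trust-region, and tensor steps can be used with a safeguard. Accept a trial point in $\Omega$ if it satisfies (12) and achieves a fixed fraction of the decrease of the gradient projection step. Otherwise take the latter step. The resulting sequence is admissible.

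The next theorem is our main result.

**THEOREM 6.** *For a problem in class* (I), (II), *or* (III), *every admissible sequence satisfies*
$$\sum_k\|\xi_{k+1}-\xi_k\|<\infty$$
*and converges to a stationary point $\xi_*$ of* (2). *Moreover, there is $\eta_0>0$, depending only on problem* (2), *such that $f(\xi_*)=0$ whenever $f(\xi_k)<\eta_0$ for some $k$.*

*Proof.* The values $f(\xi_k)$ decrease to some $c\ge0$. Put $e_k=f(\xi_k)-c$. If some $e_k$ is zero, then by (12) and (13) the sequence stays at a stationary point. Otherwise, take $\kappa,\eta,\alpha$ from Theorem 1, and consider $k$ so large that $e_k<\eta$.

If $\pi(\xi_k)^2\ge e_k/4$, then $\pi(\xi_k)\ge e_k^\alpha/2$. If not, the point $\zeta$ in (11) satisfies $e_k/2<f(\zeta)-c\le e_k$, and (3) gives $\sqrt{8\Lambda}\,\pi(\xi_k)\ge\kappa(e_k/2)^\alpha$. In both cases,
$$\pi(\xi_k)\ge\kappa'e_k^\alpha\tag{14}$$
with $\kappa'>0$ independent of $k$.

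Let $\delta_k=\|\xi_{k+1}-\xi_k\|/(1+\|\xi_k\|)$. The geometric mean of (12) and (13) gives $e_k-e_{k+1}\ge\sigma\pi(\xi_k)\delta_k$. As in [1], we use (14) and the concavity of $t^{1-\alpha}$ to obtain
$$e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)\,\sigma\kappa'\delta_k.\tag{15}$$
Thus $\sum\delta_k<\infty$. Since
$$1+\|\xi_{k+1}\|\le(1+\delta_k)(1+\|\xi_k\|),$$
the sequence is bounded, and therefore it has finite length. By (13), $\pi(\xi_k)\to0$, so the limit is stationary.

Finally, (3) with $c=0$ shows that there are no stationary values in some interval $(0,\eta_0)$. ∎

To identify the limit in the affine case, we use a form of the row-sufficiency condition of [7, 12].

**DEFINITION 2.** *An affine GNCP is* row-sufficient *if the relations*
$$G'^Tv+F'^T(A^Tw+B^Tu)=0,\qquad Bv=0,\qquad w_i(Av)_i\ge0\ \ \forall\,i\tag{16}$$
*imply that $w_i(Av)_i=0$ for all $i$.*

This holds if $H$ is positive semidefinite on the null space of $B$, because (16) then gives $\langle w,Av\rangle=-\langle v,Hv\rangle\le0$. If $\mathcal K=\mathbb R^n_+$ and $F'$ is invertible, it says that $H$ is a row-sufficient matrix. These are the two affine cases of [2], and the computation in the next proof follows that paper.

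**THEOREM 7.** *Let $\xi_*$ be the limit of an admissible sequence.*

(a) *For a row-sufficient affine problem, $\xi_*$ is a global minimizer of* (2). *If the problem is feasible, then $f(\xi_*)=0$ and $x_*$ solves it. Otherwise $r(\xi_*)$ certifies infeasibility:*
$$\langle r(\xi_*),r(\xi)\rangle\ge\|r(\xi_*)\|^2>0\quad\text{for all }\xi\in\Omega.$$

(b) *For a problem in class* (III), *$x_*$ is a solution.*

*Proof.* Write $r(\xi_*)=(w,u,v)$ and $\theta=\theta(\xi_*)$. Stationarity in $x$ and $\mu$ gives the two equations in (16), with the Jacobians evaluated at $x_*$. Stationarity in $z$ and $\lambda$ gives
$$w=\rho\theta\lambda_*-\gamma,\qquad Av=\rho\theta z_*-\delta,$$
where $\gamma,\delta\ge0$ and $\gamma_i(z_*)_i=\delta_i(\lambda_*)_i=0$. Hence
$$w_i(Av)_i=\rho^2\theta^2(z_*)_i(\lambda_*)_i+\gamma_i\delta_i\ge0.\tag{17}$$

In case (a), these products vanish, and their sum shows that $\theta=0$. So $\xi_*$ is stationary for the convex function $\|r\|^2$ on $\Omega$, and minimizes it. All the assertions in (a) follow.

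In case (b), (16) and (17) give $\langle v,Hv\rangle\le0$ with $Bv=0$. When $\mathcal K=\mathbb R^n_+$, they give $v_i(H^Tv)_i\le0$ for all $i$. Either hypothesis of (III) implies $v=0$. Then $\theta=0$, $\langle w,z_*\rangle=0$, and $A^Tw+B^Tu=0$. Multiplying the last equation by $F(x_*)$, we obtain $\|w\|^2+\|u\|^2=0$. ∎

## 4. Rates of convergence

For affine problems, the exponent at a zero of $f$ can be chosen independently of the data and of the dimension.

**THEOREM 8.** *Let $F$ and $G$ be affine, and let an admissible sequence converge to $\xi_*$ with $f(\xi_*)=0$. Then*
$$f(\xi_k)=O(k^{-2}),\qquad\|\xi_k-\xi_*\|=O\bigl(f(\xi_k)^{1/4}\bigr)=O(k^{-1/2}).\tag{18}$$
*If, in addition, $F'$ is invertible, $H$ is positive semidefinite on the null space of $B$, and some zero $\hat\xi\in\Omega$ of $f$ satisfies $\hat z+\hat\lambda>0$, then both quantities tend to zero geometrically.*

*Proof.* It suffices to prove $S\ge\kappa f^\alpha$ near $\xi_*$, with $\alpha=3/4$ in general and $\alpha=1/2$ under the additional hypotheses. Indeed, the points $\zeta$ in (11) tend to $\xi_*$, so (14) and (15) then hold with this $\alpha$. Summing (15) gives $\|\xi_k-\xi_*\|=O(e_k^{1-\alpha})$. Also, (13) gives $e_k-e_{k+1}\ge c_1e_k^{2\alpha}$ for some $c_1>0$. For $\alpha=1/2$ this is geometric decrease. For $\alpha=3/4$ it implies $e_{k+1}^{-1/2}-e_k^{-1/2}\ge c_1/2$, unless the sequence has terminated.

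Let $C$ be the Jacobian of $r$, and write $\theta(\xi)=\frac12\langle Q\xi,\xi\rangle$ with $Q$ symmetric. Suppose that $\bar\xi$, not necessarily in $\Omega$, satisfies $r(\bar\xi)=0$ and $\theta(\bar\xi)=0$. For $\xi\in\Omega$ and $h=\xi-\bar\xi$, we have $Ch=r(\xi)$ and $\langle Q\xi,h\rangle=\theta(\xi)+\theta(h)$. Thus
$$\langle\nabla f(\xi),h\rangle\ge2f(\xi)-\rho\,\theta(\xi)\|h\|^2.\tag{19}$$

*The exponent $3/4$.* For $\xi\in\Omega$ near $\xi_*$, let $U$ be the subspace of vectors that vanish in the coordinates where a bound is active at $\xi$. Then $\xi,\xi_*\in U$ and $\|P_U\nabla f(\xi)\|\le S(\xi)$. There are finitely many such subspaces, so we may fix $U$. Put $L=U\cap\ker C$ and $L_0=\{u\in L\mid P_LQu=0\}$, and write
$$\xi-\xi_*=u_0+u_1+v,\qquad u_0\in L_0,\quad u_1\in L\cap L_0^\perp,\quad v\in U\cap L^\perp.$$
From now on, $r,\theta,f,S$ are evaluated at $\xi$. Since $r=Cv$, we have $\|v\|=O(\|r\|)$.

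If $\theta\le\delta\|r\|$, where $\delta>0$ is a sufficiently small constant, then
$$S\|v\|\ge\langle\nabla f(\xi),v\rangle=2\|r\|^2+2\rho\theta\langle Q\xi,v\rangle\ge\|r\|^2.$$
Hence $f^{1/2}=O(S)$.

Suppose now that $\theta>\delta\|r\|$, so that $f$ is comparable to $\theta^2$. Observe that $P_L\nabla f(\xi)=2\rho\theta P_LQ\xi$. If $P_LQ\xi_*\ne0$, this again gives $f^{1/2}=O(S)$. Otherwise $P_LQ\xi=P_LQ(u_1+v)$. Since $P_LQ$ is injective on $L\cap L_0^\perp$,
$$\|u_1+v\|=O(S/\theta+\theta).$$
Moreover, $r$ and $\theta$ vanish at $\bar\xi=\xi_*+u_0$. Applying (19) with $h=u_1+v\in U$, we get
$$f=O(S^2/\theta+\theta^3).$$
As $\theta^3=o(f)$, it follows that $f^{3/2}=O(S^2)$.

*The exponent $1/2$.* For $h\in\ker C$ we have $BF'h_x=0$ and $\theta(h)=\langle F'h_x,G'h_x\rangle\ge0$. For $\xi$ near $\xi_*$, the vector $\xi-\hat\xi$ is bounded and lies within $O(\|r\|)$ of $\ker C$. Therefore
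$$0\le l(\xi):=\langle z,\hat\lambda\rangle+\langle\hat z,\lambda\rangle=\theta(\xi)-\theta(\xi-\hat\xi)\le O(f^{1/2}).$$
The polyhedron $\{\xi\in\Omega\mid r(\xi)=0,\ l(\xi)=0\}$ contains $\hat\xi$. It consists of zeros of $f$, because $\hat z+\hat\lambda>0$. By Hoffman's error bound for linear systems, it contains a point $\bar\xi$ with $\|\xi-\bar\xi\|=O(f^{1/2})$. Since $\bar\xi\in\Omega$, (19) gives
$$S\|\xi-\bar\xi\|\ge2f-O(f^{3/2}),$$
and so $f^{1/2}=O(S)$. ∎

The additional hypotheses hold for the skew-symmetric LCP that expresses optimality in a solvable linear program.

Without them, (18) is sharp for admissible sequences. Take $\mathcal K=\mathbb R_+$ and $F(x)=G(x)=x$. At $(t,t,t)$ we have $f=\rho t^4$ and $S=O(t^3)$. The choice $t_0=1/2$, $t_{k+1}=t_k-t_k^3$ gives an admissible sequence, and $t_k$ is of order $k^{-1/2}$.

Estimate (18) also allows the active bounds to be identified, in the manner of [10].

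**COROLLARY 9.** *Let $F$ and $G$ be affine, and let an admissible sequence converge to a zero of $f$. Let $\mathcal I_k$ index the components of $(z_k,\lambda_k)$ that do not exceed $f(\xi_k)^{1/8}$. For all large $k$, the orthogonal projection of $\xi_k$ onto the affine set $\{\xi\mid r(\xi)=0,\ \xi_{\mathcal I_k}=0\}$ is a zero of $f$ in $\Omega$.*

*Proof.* By (18), $\mathcal I_k$ is eventually the set of bounds active at $\xi_*$. The affine set then contains $\xi_*$, and $\theta$ vanishes on it. The projections converge to $\xi_*$, so their remaining bound-constrained components are eventually positive. ∎

## 5. Perturbed problems

The constants in Theorem 8 are not explicit. For sufficient LCPs, the perturbations $G+\varepsilon F$ of [2, section 3] lead to a bound that does not depend on the dimension.

Let $\mathcal K=\mathbb R^n_+$, $F(x)=x$, $G(x)=Mx+b$, and $\rho=1$. By Väliaho's theorem [21], if $M$ is sufficient, there is $\chi\ge1$ such that
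$$\sum_i\max\{\chi\,v_i(Mv)_i,\ v_i(Mv)_i\}\ge0\quad\text{for all }v,\tag{20}$$
and the same holds for $M^T$. The least possible value of $(\chi-1)/4$ is called the handicap. Put $M_\varepsilon=M+\varepsilon I$. For nonnegative vectors $a$ and $a'$, (20) yields
$$v_i(M_\varepsilon v)_i\le a_i-a_i'\ \ \forall\,i\quad\Longrightarrow\quad\varepsilon\|v\|^2+\sum_ia_i'\le\chi\sum_ia_i,\tag{21}$$
and likewise for $M_\varepsilon^T$.

Let $f_\varepsilon$ be the merit function with $M_\varepsilon$ in place of $M$, and let $\varepsilon_j=2^{-j}$. Start at $\xi=0$. In stage $j=0,1,\dots$, apply gradient projection to $f_{\varepsilon_j}$ from the current point until $f_{\varepsilon_j}\le\varepsilon_j^2$. The boundedness of exact regularized trajectories under (20) is known [22]. The next theorem controls all the iterates. Its normalization can be achieved by scaling.

**THEOREM 10.** *Suppose that $M$ and $M^T$ satisfy* (20), *that $\|M\|\le1$, and that there is a solution with $\|x_*\|\le1$ and $\|G(x_*)\|\le1$. Then all iterates have norm $O(\chi^2)$. Stage $j$ ends after a total of $O(\chi^{11}\varepsilon_j^{-2})$ iterations, at a point where*
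$$z,\lambda\ge0,\qquad\|Mz+b-\lambda\|=O(\chi\varepsilon_j),\qquad\langle z,\lambda\rangle\le\varepsilon_j.$$
*The implied constants depend only on the line search parameters.*

*Proof.* Fix $\varepsilon\le1$, and put $w=x-z$ and $v=M_\varepsilon x+b-\lambda$.

Suppose that $f_\varepsilon(\xi)\le\tau^2\varepsilon^2$ with $\tau\ge1$. For $h=z-x_*$,
$$M_\varepsilon h=\lambda-G(x_*)+e,\qquad e=v-M_\varepsilon w-\varepsilon x_*,\qquad\|e\|\le4\tau\varepsilon.$$
Thus $h_i(M_\varepsilon h)_i\le z_i\lambda_i+|h_ie_i|$, and (21) gives $\|h\|^2\le\chi\tau(1+4\|h\|)$. It follows that $\|\xi\|=O(\chi\tau)$.

At the end of a stage, $\tau=1$, so $\|\xi\|=O(\chi)$. This gives the stated residual bound, because $Mz+b-\lambda=v-M_\varepsilon w-\varepsilon z$. It also shows that the next stage, with parameter $\varepsilon$, starts with $f_\varepsilon=O(\chi^2\varepsilon^2)$. The first stage starts with $f_1(0)=\|b\|^2\le4$. Hence all iterates have norm $O(\chi^2)$, and the proof of Lemma 4 allows $\Lambda=O(\chi^2)$.

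Next we bound the slope $S$ of $f_\varepsilon$ at any $\xi\in\Omega$. There are $\gamma,\delta\ge0$ with $\gamma_iz_i=\delta_i\lambda_i=0$ such that, for $\bar w=\theta\lambda-\gamma$ and $\bar v=\theta z-\delta$,
$$\max\{\|w+M_\varepsilon^Tv\|,\ \|\bar w-w\|,\ \|\bar v-v\|\}\le S.$$
As in (17), $\bar v_i\bar w_i\ge\theta^2z_i\lambda_i$. Therefore
$$v_i(M_\varepsilon^Tv)_i\le a_i-\theta^2z_i\lambda_i,\qquad a_i\ge0,\qquad\sum_ia_i=O(Sf_\varepsilon^{1/2}+S^2).$$
Using (21) and $\|w\|\le2\|v\|+S$, we obtain
$$\varepsilon(\|v\|^2+\|w\|^2)+\theta^3=O\bigl(\chi(Sf_\varepsilon^{1/2}+S^2)\bigr).$$
If $f_\varepsilon\ge\varepsilon^2/2$, the left side is at least $\varepsilon f_\varepsilon/4$. In that case $S\ge c_1\varepsilon f_\varepsilon^{1/2}/\chi$ for an absolute constant $c_1>0$.

While $f_\varepsilon>\varepsilon^2$, the argument that led to (14) now gives $\pi^2\ge c_2\varepsilon^2f_\varepsilon/\chi^4$. By Lemma 5, each iteration multiplies $f_\varepsilon$ by at most $1-c_3\varepsilon^2/\chi^{10}$. So the stage takes $O(\chi^{10}\varepsilon^{-2}\log(2\chi))$ iterations. Summing over the stages completes the proof. ∎

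We have not tried to optimize the power of $\chi$.

## 6. Counterexamples

**6.1. The inequality is one-sided.** Take $\mathcal K=\mathbb R_+$, $F(x)=x$, $G(x)=1$, and $\rho=1$. At $x=z=t$ and $\lambda=1/(1+t^2)$,
$$f=1-\frac1{1+t^2},\qquad S=\frac{2t}{(1+t^2)^2}.$$
As $t\to\infty$, $f\uparrow1$ and $S$ is of order $(1-f)^{3/2}$. So the Palais–Smale condition fails, and (3) has no counterpart below the value $c=1$.

**6.2. The Fischer–Burmeister function.** Let $e=(1,1,-1)$, $b=(-1,3,2)$, and $G(x)=\langle e,x\rangle e+b$. This LCP is monotone, has the solution $(1,0,0)$, and is strictly feasible at $(3/2,1,1)$. Consider the unconstrained merit function
$$\Psi(x)=\sum_i\Bigl(\sqrt{x_i^2+G_i(x)^2}-x_i-G_i(x)\Bigr)^2.$$
Both $b$ and $d=(1,99,100)$ are orthogonal to $e$. For large $t$ and small $\tau$, $\Psi(td+\tau e)$ is an analytic function of $(1/t,\tau)$, with
$$\Psi(td+\tau e)=14+27\tau^2-\frac1t\sum_i\frac{(b_i+3\tau e_i)^3}{d_i}+O(t^{-2}).$$
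The implicit function theorem gives $\tau(t)=O(1/t)$, analytic in $1/t$, such that $\nabla\Psi$ is orthogonal to $e$ at $x(t)=td+\tau(t)e$. In directions orthogonal to $e$, $G$ is constant and the derivatives of $\Psi$ are $O(t^{-2})$. Thus
$$\|\nabla\Psi(x(t))\|=O(t^{-2}),\qquad\Psi(x(t))=14+\frac at+O(t^{-2}),\qquad a=1-\frac{27}{99}-\frac8{100}>0.$$
Let $t_{k+1}=t_k+t_k^{-2}$, with $t_0$ large. The steps between the points $x(t_k)$ are $O(t_k^{-2})$, and the decrease of $\Psi$ is asymptotic to $at_k^{-4}$. This sequence satisfies (12) and (13) for $\Psi$. However, it has no limit point, and $\Psi(x(t_k))\to14$.

**6.3. Strictly monotone data that are not polynomial.** Take $\mathcal K=\mathbb R^2$ with $A$ and $B$ absent, $F(x)=x$, and
$$G(x)=\sum_{i=1}^2\frac{\langle a_i,x\rangle}{\sqrt{1+\langle a_i,x\rangle^2}}\,a_i,\qquad a_1=(-1,0),\quad a_2=(2,1).$$
The map $G$ is semialgebraic, $G'$ is positive definite everywhere, and $x=0$ is the solution. Here $f=\|G\|^2$. At $x=t(-1,4)$, $f$ is analytic in $1/t$ for large $t$, and
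$$f=2+\frac1{4t^2}+O(t^{-4}),\qquad\|\nabla f\|=O(t^{-3}).$$
The choice $t_{k+1}=t_k+t_k^{-3}$, with $t_0$ large, gives an admissible sequence without limit points. Thus the hypothesis of [2, Theorem 2] does not guarantee limit points, even if it holds everywhere and the problem is solvable.

**6.4. Cones that are not polyhedral.** Let $\mathcal K$ be any closed convex cone that is not polyhedral, with dual cone $\mathcal K^\circ$. By Mirkil's theorem [19], some linear image of $\mathcal K$ is not closed. Hence there is an affine map $F$ whose range is at distance zero from $\mathcal K$ but does not meet it. With $G=0$, the natural analogue of (2) is to minimize
$$\|F(x)-z\|^2+\|\lambda\|^2+\rho\langle z,\lambda\rangle^2\quad\text{subject to}\quad z\in\mathcal K,\ \lambda\in\mathcal K^\circ.$$
At a stationary point, the feasible direction $-\lambda$ forces $\lambda=0$. Then $(x,z)$ minimizes the convex function $\|F(x)-z\|^2$, whose infimum is not attained. So there is no stationary point, and the affine case of Theorem 6 does not extend to this function for any such cone.

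## 7. Conclusions

For admissible sequences, the question on limit points raised in [2] has a positive answer for all affine problems and for the polynomial classes (II) and (III). It has a negative answer for general strictly monotone data. For feasible row-sufficient affine problems, gradient projection on the quartic merit function converges to a solution from every starting point. After sufficiently many iterations, one linear least-squares problem gives an exact solution.

These results do not give a polynomial-time algorithm. They also do not cover nonmonotone line searches, or trust-region methods without a safeguard such as (12). It remains open whether a bound like that of Theorem 10 holds for the unperturbed method.
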